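# On the Convergence of Mirror Ascent in Signaling Games with Off-Path Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropic mirror ascent in finite signaling games. Sahitaj, Tsikiridis and Bichler proved that a profile at which every signal is sent is variationally stable exactly when it is a strict perfect Bayesian equilibrium (PE). We remove the requirement that every signal be sent. The Receiver's posterior performs a mirror step of its own, so both the dynamics and the stability inequality extend to all consistent assessments. Our main result shows that three properties of an assessment are equivalent: variational stability, asymptotic stability, and being a strict PE that attributes each unsent signal to the unique type that loses least by sending it. In generic games, these assessments are almost surely the only possible limits. We also give a spectral criterion for the stability of mixed equilibria under optimism, and prove global last-iterate convergence to the Riley outcome in a class of two-type Spence games. Finally, we characterize geometric convergence in all finite extensive-form games with perfect recall.

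## 1 Introduction

A basic question about a learning algorithm is which equilibria it can reach. In finite normal-form games, the local answer is strictness: strict equilibria are exactly the variationally stable profiles, and they attract regularized learning [MZ19]. Sahitaj, Tsikiridis and Bichler [STB26, Theorem 2] carried this characterization over to signaling games, for profiles at which every signal has positive probability. In their model, the equilibria it certifies are separating.

We consider arbitrary profiles of arbitrary finite signaling games. Near a pooling profile, the posterior after an unsent signal is a ratio of vanishing probabilities and can take any value. The learning field therefore has no continuous extension to such a profile in general. The theoretical status of pooling and mixed equilibria is listed as unknown in [STB26, Table 1].

Strictness does not settle the matter. The Beer–Quiche game has two strict pooling equilibria, and neither satisfies the stability inequality of [STB26]. Yet one attracts an open set of trajectories, while the other attracts no interior trajectory. To explain the difference, we follow the beliefs along with the strategies.

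### 1.1 Our Results

Under entropic online mirror ascent (OMA), the posterior at a signal behaves like an additional learner. It chooses among types, and is rewarded for choosing a type that loses little by sending that signal. We call an assessment *sharp* if the Sender, the Receiver and the learners at the unsent signals all play unique best replies.

Our main result, Theorem 1, shows that sharpness, variational stability and asymptotic stability coincide, in every finite signaling game and for every step size. When all signals are sent, its first equivalence is the theorem of [STB26]. The table summarizes the other results.

| Setting | [STB26] | This paper |
|---|---|---|
| All signals sent | Variationally stable ⇔ strict PE | Also ⇔ asymptotically stable (Thm. 1) |
| Some signal unsent | Experiments | Exact characterization, radius and rate (Thms. 1–3) |
| Mixed equilibria | Experiments | Generically avoided by OMA (Thm. 2); criterion under optimism (Thm. 4) |
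| Global convergence | Average iterates, given dominant signals | Last iterates, in two-type Spence games (Thm. 5) |
| Extensive-form games | Not treated | Exact characterization of geometric convergence (Thm. 6) |

Our dynamic results concern the entropic regularizer and the exact-payoff oracle of [STB26]. We make no claim about projected gradient ascent or PPO.

### 1.2 Related Work

**Stability of regularized learning.** For the link between strictness and stability in normal-form games, see [MZ19, FVL+20, GVM21]. The use of a vanishing trace to exclude mixed attractors is classical in evolutionary game theory. Lemma 2(a) adapts the standard argument that unstable fixed points are almost surely avoided [LPP+19].

**Optimistic methods.** The spectral condition and the constant $1/\sqrt3$ in Theorem 4 appear in the analysis of bilinear games by de Montbrun and Renault [MR22]. Hadiji and Sachs [HS26] analyze the local stability of optimistic exponential weights in bimatrix games. Our addition is the treatment of posteriors, including off-path ones.

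**Refinements and learning in signaling games.** The idea that costlier deviations are infinitely less likely is not new. It underlies proper and extended proper equilibrium [Mye78, MM21] and limits of logit equilibria [MP98]. We show that mirror ascent enforces it. For separable payoffs it selects the same outcomes as the D1 criterion [CK87, CS90]; see Appendix A. Selection in signaling games has also been studied through perturbed adaptive processes [NS97, JJS01], evolutionary dynamics [Wag13], and experimentation by patient Bayesian agents [FH18, FH26]. The last approach produces different beliefs, which can support outcomes that D1 excludes.

## 2 Preliminaries

**Finite signaling games.** Types, signals and actions form finite sets $\Theta,\Sigma,A$ of any sizes. The prior $\pi$ has full support, and the utilities are $u_S,u_R:\Theta\times\Sigma\times A\to\mathbb R$. A profile $q=(x,y)$ consists of rows $x_\theta=x(\cdot|\theta)\in\Delta(\Sigma)$ and $y_s=y(\cdot|s)\in\Delta(A)$. A signal is *on-path* if $P_x(s)=\sum_\theta\pi(\theta)x(s|\theta)>0$.

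An assessment $p=(x,y,\mu)$ also has belief rows $\mu_s=\mu(\cdot|s)\in\Delta(\Theta)$. It is *consistent* if $\pi(\theta)x(s|\theta)=P_x(s)\mu(\theta|s)$ for all $\theta,s$. Consistent assessments form a compact set $\mathcal C$. The distance $\|\cdot\|$ is the largest total variation distance between corresponding rows.

A profile is *interior* if all its entries are positive. We identify it with its unique consistent assessment. Interior profiles are dense in $\mathcal C$: to approximate $(x,y,\mu)$, take interior $y^\varepsilon\to y$ and
$$x^\varepsilon(s|\theta)\propto x(s|\theta)+\varepsilon\mu(\theta|s)/\pi(\theta)+\varepsilon^2 .$$

**Payoff field.** At an assessment $p$, put
$$U(\theta,s)=\sum_a y(a|s)u_S(\theta,s,a),\qquad W(s,a)=\sum_\theta\mu(\theta|s)u_R(\theta,s,a).$$
Write $g(p)=(U,W)\in\mathbb R^N$, where $N=|\Theta||\Sigma|+|\Sigma||A|$. Up to an irrelevant constant in each row, this is the payoff-difference field of [STB26]. The *loss* of type $\theta$ from signal $s$ is
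$$\ell(\theta,s)=\sum_{s'}x(s'|\theta)U(\theta,s')-U(\theta,s).$$
Stars and time indices indicate where these quantities are evaluated.

**Solution concepts.** The *free rows* of $p\in\mathcal C$ are all rows $x_\theta$, all rows $y_s$, and the rows $\mu_s$ at off-path signals. They determine $p$. We assign them the payoff vectors $U(\theta,\cdot)$, $W(s,\cdot)$ and $-\ell(\cdot,s)$, respectively.

A consistent assessment is a *PE* if every row of $x$ and $y$ is supported on best choices. It is a *strict PE* if these best choices are unique.

**Definition 1.** A consistent assessment is

1. a *rest point* if the payoff of each free row is constant on that row's support;
2. a *least-loss PE* if each free row is supported on best choices;
3. a *sharp PE* if each free row is a point mass on its unique best choice.

If all signals are on-path, sharp and strict mean the same thing.

**Learning dynamics.** Fix any $\eta>0$. A score vector $w\in\mathbb R^N$ defines an interior profile $p(w)$ by taking the softmax of each row. The dynamics are $w_{t+1}=w_t+\eta G_t$, where
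$$G_t=g(p_t)\quad\text{(OMA)},\qquad G_t=2g(p_t)-g(p_{t-1})\quad\text{(Opt. OMA)}.$$
In its first step, Opt. OMA replaces $g(p_{-1})$ by $0$. Null sets of interior profiles correspond to null sets of scores. Convergence is *geometric* if the error is $O(e^{-ct})$ for some $c>0$.

Let $Z_t(\theta)=\sum_s x_t(s|\theta)e^{\eta G_t(\theta,s)}$. Bayes' rule gives
$$
\begin{aligned}
x_{t+1}(s|\theta)&=x_t(s|\theta)\,e^{\eta G_t(\theta,s)}/Z_t(\theta),\\
y_{t+1}(a|s)&\propto y_t(a|s)\,e^{\eta G_t(s,a)},\\
\mu_{t+1}(\theta|s)&\propto\mu_t(\theta|s)\,e^{\eta G_t(\theta,s)}/Z_t(\theta).
\end{aligned}\tag{1}
$$
The probability $P_x(s)$ has cancelled. These formulas are continuous on all of $\mathcal C$, preserve consistency, and fix every rest point. Stability refers to this extension, with state space $\mathcal C$ for OMA and $\mathcal C^2$ for Opt. OMA.

## 3 Last-iterate Convergence

### 3.1 Limitations of Strictness

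We first show that neither side of the characterization in [STB26] describes convergence to pooling profiles. The stability inequality asks too much.

**Proposition 1.** *Suppose $s$ is off-path at $q^\star$ and $y^\star_s$ is not a best reply to some type $\theta$. Then there are interior profiles $q$ arbitrarily close to $q^\star$ with $\langle g(q),q-q^\star\rangle>0$.*

*Proof.* Complete $q^\star$ to a consistent assessment with $\mu(\theta|s)=1$, and move $y_s$ slightly toward a best reply to $\theta$. The inner product is now positive. It stays positive at nearby interior profiles, which exist by density. ∎

Strictness, on the other hand, asks too little.

**Lemma 1.** *Suppose an interior OMA trajectory satisfies $q_t\to q^\star$.*

*(a) If $\bar\mu$ is an accumulation point of the time averages of $\mu_t$, then $(q^\star,\bar\mu)$ is a least-loss PE. Every accumulation point of $p_t$ is a rest point.*

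*(b) If $q_t$ converges geometrically, then $p_t$ converges. If moreover $q^\star$ is pure, the limit is a strict PE.*

*Proof.* (a) Since $U_t\to U^\star$,
$$\frac{\log x_t(s|\theta)}{\eta t}\longrightarrow U^\star(\theta,s)-\max_{s'}U^\star(\theta,s').\tag{2}$$
The limit vanishes on the support of $x^\star$. Hence $x^\star$ is a best reply and the limit equals $-\ell^\star(\theta,s)$. By Bayes' rule, $\mu_t(\theta|s)\to0$ unless $\theta$ minimizes $\ell^\star(\cdot,s)$.

Let $y^\star(a|s)>0$. Up to a constant, $\eta\sum_{\tau<t}[W_\tau(s,a')-W_\tau(s,a)]$ equals $\log[y_t(a'|s)/y_t(a|s)]$, which is bounded above. As $W$ is linear in $\mu$, the action $a$ is a best reply to $\bar\mu_s$. If also $y^\star(a'|s)>0$, the series converges and its terms tend to zero. This gives the claim about rest points.

(b) Now $U_t-U^\star$ is summable, so $e^{\eta t\ell^\star(\theta,s)}x_t(s|\theta)$ has a finite positive limit. Hence $\mu_t$ converges, and the analogue of (2) holds for $y_t$. Geometric decay makes these limits negative at all unused choices. ∎

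**Example (Beer–Quiche [CK87]).** The Sender is weak with probability $0.1$ and strong otherwise. She earns $2$ for avoiding a duel and $1$ for her preferred breakfast, which is quiche if weak and beer if strong. The Receiver earns $1$ for dueling the weak type or sparing the strong type.

Pooling on either breakfast, with a duel after the other, is a strict PE. Proposition 1 applies to both. Under pooling on quiche, a deviation costs the weak type $3$ and the strong type $1$. The least-loss belief does not justify a duel, so no interior trajectory converges to this profile. Under pooling on beer the losses are reversed, and the PE is sharp.

### 3.2 Variational Stability

The appropriate inequality has one term for each free row.

**Definition 2.** An assessment $p^\star\in\mathcal C$ is *variationally stable* if every sufficiently close $p\in\mathcal C\setminus\{p^\star\}$ satisfies
$$\langle g(p),q-q^\star\rangle-\sum_{s\text{ off-path at }p^\star}\langle\ell(\cdot,s),\mu_s-\mu^\star_s\rangle<0,\tag{3}$$
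where $\ell$ is evaluated at $p$.

If all signals are on-path at $p^\star$, the sum is empty and this is the definition used in [STB26].

**Theorem 1.** *For every finite signaling game, every $\eta>0$ and every $p^\star\in\mathcal C$, the following are equivalent:*

1. *$p^\star$ is variationally stable;*
2. *$p^\star$ is a sharp PE;*
3. *$p^\star$ is asymptotically stable under OMA.*

The next theorem describes the consequences for strategies alone.

**Theorem 2.** *Fix a finite signaling game and $\eta>0$.*

*(a) If $q^\star$ is the profile of a strict least-loss PE, then OMA converges geometrically to $q^\star$ from a nonempty open set of interior profiles. For any other $q^\star$, it does so only from a null set.*

*(b) Suppose the game has finitely many rest points. For almost every initialization, either $q_t$ does not converge or $p_t$ converges geometrically to a sharp PE.*

The hypothesis of (b) holds generically, by Lemma 3(c). Part (a) allows ties between types. It therefore covers the strict PE of the pooling benchmarks in [STB26], where the Sender's payoff does not depend on her type.

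We prove both theorems in the rest of this subsection, starting with the static equivalence.

*Proof of Theorem 1, 1 ⇔ 2.* If $p^\star$ is sharp, its choices remain uniquely best nearby. Each free row then contributes a nonpositive term to (3), and a negative term if it has moved.

Conversely, assume (3). Vary a single row $y_s$, or a single off-path row $\mu_s$. This preserves consistency and does not change the payoff vector of that row. So the row of $p^\star$ is a strict local maximizer of a linear function on a simplex. It is therefore a point mass on the unique best choice. The same argument applies to $x_\theta$ among on-path signals, with on-path beliefs adjusted by Bayes' rule.

Finally, let $s$ be off-path and let $\theta_s$ be the type believed at $s$. Move a small mass of $\theta_s$ to $s$. Consistency holds with $\mu_s$ unchanged, so (3) gives $\ell^\star(\theta_s,s)>0$. Since $\theta_s$ has the least loss, every type has positive loss at $s$. ∎

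Next we prove convergence, with an explicit radius. A common affine rescaling of the utilities only rescales $\eta$, so the normalization below is harmless.

**Theorem 3.** *Let utilities lie in $[0,1]$. Let $p^\star$ be a strict least-loss PE at which each Sender and Receiver choice beats every alternative by at least $\delta\in(0,1]$. If $p_0\in\mathcal C$ and $\|p_0-p^\star\|\le\varepsilon\le\delta^2/(84(1+\eta))$, then OMA satisfies*
$$\|q_t-q^\star\|\le2\varepsilon e^{-\eta\delta t/2},\qquad\|\mu_t-\mu^\star\|\le21(1+\eta)\varepsilon/\delta .$$
*If $p^\star$ is sharp, then also $\mu_t\to\mu^\star$ geometrically.*

*Proof.* Suppose both bounds hold before time $t$. Both distances are then at most $\delta/4$, so all payoff gaps are at least $\delta/2$. In each row of $q$, the odds against the equilibrium choice start at no more than $2\varepsilon$. Each step multiplies them by at most $e^{-\eta\delta/2}$. This gives the first bound at time $t$.

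Let $\sigma_\theta$ be the equilibrium signal of $\theta$. Iterating (1) gives
$$
\begin{aligned}
\mu_t(\theta|s)&\propto\mu_0(\theta|s)\,\frac{x_t(\sigma_\theta|\theta)}{x_0(\sigma_\theta|\theta)}\exp\Big(\eta\sum_{\tau<t}[U_\tau(\theta,s)-U_\tau(\theta,\sigma_\theta)]\Big)\\
&=\mu_0(\theta|s)\exp\big(-\eta t\ell^\star(\theta,s)+r_t(\theta,s)\big).
\end{aligned}\tag{4}
$$
Using $(1-e^{-c})^{-1}\le1+1/c$, we bound the error by
$$|r_t(\theta,s)|\le2\varepsilon+2\eta\sum_{\tau<t}\|q_\tau-q^\star\|\le\varepsilon(2+4\eta+8/\delta)=:R.$$

At every signal, on-path or not, each $\theta$ in the support of $\mu^\star_s$ minimizes $\ell^\star(\cdot,s)$. For these types, (4) gives $\mu_t(\theta|s)\ge e^{-2R}\mu_0(\theta|s)$. Hence
$$\|\mu_t-\mu^\star\|\le\varepsilon+2R\le21(1+\eta)\varepsilon/\delta,$$
which closes the induction.

If $p^\star$ is sharp, off-path beliefs converge geometrically by (4). On-path beliefs do so because they are smooth functions of $x$. ∎

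The converse rests on two lemmas about the linearized dynamics. For $\xi\in\mathbb R^N$, write $\hat\xi(\theta,s)=\xi(\theta,s)-\sum_{s'}x(s'|\theta)\xi(\theta,s')$. The derivative of $w\mapsto g(p(w))$ is $J(p(w))$, where
$$
\begin{aligned}
(J(p)\xi)(\theta,s)&=\operatorname{Cov}_{a\sim y_s}\big(u_S(\theta,s,a),\,\xi(s,a)\big),\\
(J(p)\xi)(s,a)&=\operatorname{Cov}_{\theta\sim\mu_s}\big(u_R(\theta,s,a),\,\hat\xi(\theta,s)\big).
\end{aligned}\tag{5}
$$
The matrix $J(p)$ is polynomial in $p$, so it is defined on all of $\mathcal C$. Its two diagonal blocks vanish. Hence its trace is zero and its spectrum is symmetric about the origin.

**Lemma 2.** *Under OMA, the following sets of initial scores are null:*

*(a) those for which $p_t$ converges to a point where $J$ is not nilpotent;*

*(b) for a fixed nonconstant affine function $\varphi$, those for which $p_t$ converges and $\varphi(w_t)\to0$ geometrically.*

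*Proof.* The update $\Psi(w)=w+\eta g(p(w))$ is analytic and differs from the identity by a bounded map. It is onto by Brouwer's theorem, so by Sard's theorem its Jacobian determinant is not identically zero. Thus $\Psi$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. We may therefore discard any finite initial part of a trajectory.

Fix $p\in\mathcal C$, a norm $|\cdot|$ on $\mathbb R^N$ and $\kappa>0$. Put $M=I+\eta J(p)$. We claim that $p$ has an open neighborhood $H$ in $\mathcal C$ such that
$$|\Psi(w)-\Psi(w')-M(w-w')|\le\kappa|w-w'|\quad\text{whenever }p(w),p(w')\in H.\tag{6}$$
Along the segment from $w$ to $w'$, each strategy row is a normalized weighted geometric mean of the two end rows. The normalizers tend to $1$ uniformly as $H$ shrinks. Each belief row is proportional to the corresponding geometric mean of the end beliefs, divided by these normalizers. So the assessments along the whole segment are uniformly close to $p$. Integrating $J$ along the segment gives (6).

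(a) A matrix of trace zero that is not nilpotent has a nonzero eigenvalue with nonnegative real part. So $M$ has an eigenvalue of modulus greater than $1$. Choose an invariant splitting $\mathbb R^N=E^u\oplus E^c$ with $E^u\ne0$, and norms on the summands, such that $M$ expands $E^u$ by at least $\alpha$ and has norm at most $\beta$ on $E^c$, where $\alpha>\beta>1$. Use the maximum of the two norms and take $\kappa<(\alpha-\beta)/2$.

Consider two distinct trajectories that stay in $H$ and whose initial difference lies in $E^u$. By (6), their difference $d$ stays in the cone $|d^u|\ge|d^c|$ and grows by a factor of at least $\alpha-\kappa>1$ per step. This is impossible, because scores grow at most linearly.

So the Borel set of scores whose trajectories stay in $H$ meets each translate of $E^u$ at most once. It is null by Fubini's theorem. Countably many such neighborhoods cover the points where $J$ is not nilpotent.

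(b) By (a), it suffices to consider nilpotent $J(p)$. Fix a rational $c>0$ and take $\kappa<1/2$ with $(1-2\kappa)^{-N}<e^c$. Choose a norm in which $\eta J(p)$ has norm at most $\kappa$. For an integer $C$, let $S$ consist of the scores $|w_0|\le C$ whose trajectories stay in $H$ and satisfy $|\varphi(w_t)|\le Ce^{-ct}$ for all $t$. By (6), any two of these trajectories satisfy
$$|w_t-w'_t|\ge(1-2\kappa)^t|w_0-w'_0|.$$

The set $\Psi^t(S)$ lies in a ball of radius $O(t)$ and in a slab of width $O(e^{-ct})$. It is covered by $O((te^{ct})^{N-1})$ balls of radius $e^{-ct}$. The preimage in $S$ of each ball has diameter at most $2e^{-ct}(1-2\kappa)^{-t}$. So $S$ has outer measure
$$O\big(t^{N-1}e^{-ct}(1-2\kappa)^{-Nt}\big),$$
which tends to zero. A countable union over $c$, $H$ and $C$ finishes the proof. ∎

To understand when $J$ is nilpotent, we restrict it to the supports. Given $p\in\mathcal C$, let $V$ be the product, over its free rows, of the spaces of functions on the row's support modulo constants. For $z\in V$, obtain $p[z]\in\mathcal C$ by multiplying the free rows entrywise by $e^z$ and normalizing. This parametrizes the consistent assessments with the same supports as $p$.

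Define a linear surjection $\Pi:\mathbb R^N\to V$ by restricting $\xi(\theta,\cdot)$, $\xi(s,\cdot)$ and $\hat\xi(\cdot,s)$ to the supports of $x_\theta$, $y_s$ and the off-path $\mu_s$, respectively. Then $p[z]$ is a rest point exactly when $\Pi g(p[z])=0$.

Let $D$ be the derivative of $z\mapsto g(p[z])$ at $0$, and put $K=\Pi D$. In the direction $z=\Pi\xi$, every posterior is reweighted to first order by $\hat\xi(\cdot,s)$. This holds by Bayes' rule on-path and by definition off-path. Comparison with (5) gives $J(p)=D\Pi$. Hence $J(p)$ and $K$ have the same nonzero eigenvalues.

Call a rest point *regular* if $K$ is invertible and, in each free row, no unused choice ties with the used ones.

**Lemma 3.**

*(a) The rest points with given supports form a convex set in their free rows. A rest point is the only one with its supports if and only if its matrix $K$ is invertible.*

*(b) If a least-loss PE $p$ is isolated among rest points and $J(p)$ is nilpotent, then $p$ is sharp.*

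*(c) Add $b(\theta,s)$ to $u_S(\theta,s,a)$ and $b(s,a)$ to $u_R(\theta,s,a)$. For almost every $b\in\mathbb R^N$, the resulting game has finitely many rest points, all regular.*

*Proof.* (a) In the system $\Pi g=0$, multiply the Receiver's equations at each on-path signal by $P_x(s)$. The system becomes linear in the free rows. At a solution, its matrix differs from $K$ only by these positive factors and an invertible change of coordinates. Both claims follow.

(b) By (a), $K$ is invertible. It has no nonzero eigenvalue, so $V=0$ and all free rows are point masses.

Suppose an unused choice ties with the used one in some free row. If the tie is between a type's equilibrium signal and an off-path signal $s$, then the type believed at $s$ also has zero loss, and we use that type. Shift a small mass to the tied choice and adjust on-path beliefs by Bayes' rule. The result is consistent. The modified row is still indifferent, and all other free rows are point masses. So the result is another rest point, contradicting isolation.

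(c) The perturbation adds $b$ to $g$. Fix one $p$ for each of the finitely many support patterns. By Sard's theorem, for almost every $b$ the point $-\Pi b$ is a regular value of $z\mapsto\Pi g(p[z])$. Rest points with these supports are then isolated from one another. By (a), there is at most one, and its matrix $K$ is invertible.

This rest point depends only on $\Pi b$. The payoff gap of any unused choice can be shifted without changing $\Pi b$. If the choice is an off-path signal $s$, shift all of $b(\cdot,s)$ together. Otherwise, shift the single coordinate of $b$ corresponding to that choice. By Fubini's theorem, ties occur only for a null set of $b$. ∎

*Proof of Theorem 1, 2 ⇔ 3.* Theorem 3 gives 2 ⇒ 3. Suppose $p^\star$ is asymptotically stable. Then it is an isolated fixed point, and by density it attracts a nonempty open set of interior profiles. It is a least-loss PE by Lemma 1(a), and $J(p^\star)$ is nilpotent by Lemma 2(a). Lemma 3(b) shows that it is sharp. ∎

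*Proof of Theorem 2.* (a) The first claim follows from Theorem 3 and density. For the second, Lemma 1 shows that a pure geometric limit is the profile of a strict least-loss PE. So suppose some row of $q^\star$ uses two choices. Along any trajectory converging geometrically to $q^\star$, the difference of their scores converges geometrically to a constant determined by $q^\star$. Also, $p_t$ converges by Lemma 1(b). Lemma 2(b) applies.

(b) Suppose $q_t$ converges. By Lemma 1(a), the accumulation points of $p_t$ are finitely many fixed points. Continuity and compactness give $\|p_{t+1}-p_t\|\to0$, so $p_t$ converges. Its limit is a least-loss PE. Outside a null set of initializations, this limit is sharp by Lemmas 2(a) and 3(b). Theorem 3 gives the rate. ∎

### 3.3 Optimism and Mixed Equilibria

The matrix $J$ also determines which regular equilibria optimism stabilizes at small step sizes. Mixing may occur on or off the path.

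**Theorem 4.** *Let $p^\star$ be a regular least-loss PE, and let $\omega$ be the spectral radius of $J(p^\star)$.*

*(a) Suppose the spectrum lies on the imaginary axis. Under Opt. OMA, $p^\star$ is asymptotically stable with geometric convergence if $\eta\omega<1/\sqrt3$, and unstable if $\eta\omega>1/\sqrt3$.*

*(b) Otherwise, $p^\star$ is unstable under Opt. OMA for all sufficiently small $\eta$.*

*Proof.* For $p$ near $p^\star$, let $z\in V$ collect the values $\log(p/p^\star)$ on the supports of the free rows of $p^\star$. Let $e$ be the largest entry of these rows of $p$ outside the supports. Then $\|p-p^\star[z]\|=O(e)$, so
$$g(p)=g(p^\star)+Dz+O(|z|^2+e).$$

By (1), one step multiplies each entry counted in $e$ by a continuous function of $(p_{t-1},p_t)$. This factor is less than $1$ at $(p^\star,p^\star)$, since unused choices are strictly worse. Hence $e_{t+1}\le\varrho e_t$ near $p^\star$, for some $\varrho<1$.

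Put $E_t=|z_t|^2+|z_{t-1}|^2+e_t+e_{t-1}$. Because $U^\star(\theta,\cdot)$ is constant on the support of $x^\star_\theta$,
$$\log Z_t(\theta)=\eta\sum_sx^\star(s|\theta)G_t(\theta,s)+O(E_t).$$
Taking logarithms in (1) and using $\Pi g(p^\star)=0$, we obtain
$$z_{t+1}=z_t+\eta K(2z_t-z_{t-1})+O(E_t).$$
As $\lambda$ ranges over the eigenvalues of $K$, the linear part has the characteristic roots
$$r_\pm=\tfrac12+\eta\lambda\pm\tfrac12\sqrt{1+4\eta^2\lambda^2}.$$

Suppose all roots lie in the open unit disk. In a suitable norm near $p^\star$,
$$|(z_{t+1},z_t)|\le\varrho'|(z_t,z_{t-1})|+O(e_t+e_{t-1})$$
with $\varrho'<1$. By induction, trajectories that start close stay close and converge geometrically. If instead a root lies outside the closed disk, the smooth dynamics on the invariant set $e=0$ are unstable by linearization.

In case (a), write $\eta\lambda=i\beta$, where $\beta\ne0$. For $|\beta|\le1/2$ we have $|r_\pm|^2=(1\pm\sqrt{1-4\beta^2})/2<1$. For $|\beta|>1/2$, the larger squared modulus is $1/4+(|\beta|+\sqrt{\beta^2-1/4})^2$. It increases with $|\beta|$ and equals $1$ at $|\beta|=1/\sqrt3$.

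In case (b), symmetry of the spectrum gives an eigenvalue with positive real part. Then $r_+=1+\eta\lambda+O(\eta^2)$ lies outside the disk for small $\eta$. ∎

**Example (the reputation benchmarks of [STB26]).** A sane type has prior $3/5$, and $n$ committed types share the rest equally. Type $j$ has a strictly dominant signal $s_j$. The sane type earns $2$ from $s_0$. From $s_j$ she earns $1$ if the Receiver stays and $4$ if he exits. Staying pays the Receiver $1$ against the sane type and $-1$ otherwise. His $j$-th exit action pays $0$ against the sane type and type $j$, and $-1$ otherwise.

In equilibrium, the sane type sends each $s_j$ with probability $2/(3n)$, and the Receiver then stays with probability $2/3$. All unused choices are strictly worse. In the log-odds of $s_j$ against $s_0$ and of staying against exiting,
$$K=\begin{pmatrix}0&-\frac23I\\ \frac12\big(I-\frac2{3n}\mathbf 1\mathbf 1^{\top}\big)&0\end{pmatrix}.$$
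The eigenvalues are $\pm i/3$, together with $\pm i/\sqrt3$ with multiplicity $n-1$. The critical step size is therefore $\sqrt3$ for $n=1$ and exactly $1$ for every $n\ge2$.

The experiments in [STB26] use $\eta=1$. They report median local hitting times of $40.5$ for $n=1$ and $9936.5$ for $n=3$. The slow experiment thus runs exactly at the stability threshold. Every $\eta<1$ gives local geometric convergence for all $n$.

## 4 Global Last-iterate Convergence

We now turn to a class of games with many strict PE in which local stability implies global convergence.

Consider Spence's job-market game. The types $L,H$ have productivities $0,1$ and priors $\pi_L,\pi_H$. Signals are education levels $0,\dots,m$. Actions are wages in a finite set $A\subset[0,1]$ containing $0$ and $1$. The Sender earns $a-c_\theta(j)$, and the Receiver's payoff is minus the squared difference between wage and productivity.

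**Assumption 1.** We have $c_L(0)=c_H(0)=0$ and $c_L(m)>1$. Both $c_H(j)$ and $\gamma_j:=c_L(j)-c_H(j)$ are strictly increasing.

Let $k$ be the first level with $c_L(k)>1$. In the *Riley assessment*, $L$ sends $0$ and $H$ sends $k$. The Receiver believes $L$ and pays $0$ below $k$, and he believes $H$ and pays $1$ from $k$ on. The high type earns $\rho:=1-c_H(k)<\gamma_k$.

**Assumption 2.** Consecutive wages, and consecutive values of $c_H$, differ by at most $h$, where $2h\le\pi_L\rho$.

This says that the grids are fine. At an off-path level $j$ of the Riley assessment, the loss of $L$ minus the loss of $H$ is $\gamma_j-\rho$. So the assessment is sharp exactly when $\gamma_{k-1}<\rho$.

**Theorem 5.** *Under Assumptions 1 and 2, run OMA or Opt. OMA from any interior profile with any $\eta>0$. Let $B=\{j\le k:\gamma_j\ge\rho\}$. Then*
$$x_t(B\mid H)\to1,\qquad x_t\big(\{0\}\cup(B\setminus\{k\})\mid L\big)\to1.$$
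*If the Riley assessment is sharp, then $p_t$ converges to it geometrically.*

*Proof.* Let $\nu_t(j)=\mu_t(H|j)$ and let $a_t(j)$ be the expected wage at $j$. Bars denote averages over times before $t$. Put
$$v_t(\theta)=\max_j[\bar a_t(j)-c_\theta(j)],\qquad d_t=v_t(H)-v_t(L).$$
For both algorithms, $w_t=\eta\sum_{\tau<t}g(p_\tau)+O(1)$. Hence, up to factors bounded away from $0$ and $\infty$,
$$x_t(j|\theta)\asymp e^{\eta t[\bar a_t(j)-c_\theta(j)-v_t(\theta)]},\qquad\frac{\nu_t(j)}{1-\nu_t(j)}\asymp e^{\eta t(\gamma_j-d_t)}.\tag{7}$$
Likewise, $y_t(a|j)$ is proportional to $e^{-\eta t(a-\bar\nu_t(j))^2}$ up to such factors. Therefore
$$|a_t(j)-\bar\nu_t(j)|\le h/2+o(1).\tag{8}$$
Moreover, if $\nu_t(j)$ tends to $0$ or $1$, then $y_t(\cdot|j)$ concentrates geometrically on that wage.

*Step 1: an upper bound on $d_t$.* Let $j$ attain $v_t(H)$. From $v_t(L)\ge\bar a_t(j)-c_L(j)$ we get $d_t\le\gamma_j$. From $v_t(L)\ge0$ we get $d_t\le1-c_H(j)$. Use the first bound if $j<k$ and the second otherwise. This gives
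$$d_t\le\max\{\gamma_{k-1},\rho\}<\gamma_k .$$
By (7), wages at all levels $j\ge k$ tend to $1$. In particular, $v_t(H)\ge\rho-o(1)$.

*Step 2: a lower bound on $d_t$.* Suppose $d:=\liminf d_t<\rho$. Choose $\varepsilon>0$ such that $d+2\varepsilon<\rho$ and no $\gamma_i$ lies in $(d,d+2\varepsilon]$. Let $T$ be the infinite set of times with $d_t\le d+\varepsilon$. By Step 1, $v_t(L)>\varepsilon$ for all large $t\in T$.

If $\gamma_i<d$, then $\bar a_t(i)\to0$, so $x_t(i|L)\to0$ along $T$. If $\gamma_i>d$, then $\nu_t(i)\to1$ along $T$, which again forces $x_t(i|L)\to0$. So some level $j<k$ has $\gamma_j=d$, and $x_t(j|L)\to1$ along $T$.

Along $T$, it follows that $\nu_t(j)\le\pi_H+o(1)$ and $\nu_t(j+1)\to1$. Outside $T$, (7) gives $\nu_t(j)\to0$. Thus, along all times,
$$\nu_t(j)\le\pi_H\,\nu_t(j+1)+o(1).$$
Averaging, applying (8), and averaging again gives
$$\bar a_t(j)\le\pi_H\,\bar a_t(j+1)+h+o(1).\tag{9}$$

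Now take times along which $d_t\to\gamma_j$. Since $x_t(j|L)\to1$, (7) gives $v_t(L)=\bar a_t(j)-c_L(j)+o(1)$. Adding $d_t$ gives $v_t(H)=\bar a_t(j)-c_H(j)+o(1)$. Consequently,
$$\bar a_t(j)\ge\rho-o(1),\qquad\bar a_t(j+1)\le\bar a_t(j)+h+o(1).$$
With (9), this yields $\pi_L\rho\le(1+\pi_H)h<2h$, contradicting Assumption 2. Hence $\liminf d_t\ge\rho$.

*Step 3: the limit.* Wages tend to $0$ at every level with $\gamma_j<\rho$, and to $1$ at every level $j\ge k$. For $H$, each level outside $B$ is therefore worse than $k$ by a fixed margin in the limit. For $L$, each level outside $\{0\}\cup(B\setminus\{k\})$ is similarly worse than $0$. By (7), their probabilities vanish geometrically.

If $\gamma_{k-1}<\rho$, then $B=\{k\}$ and $d_t\to\rho\in(\gamma_{k-1},\gamma_k)$. All beliefs and wages then converge geometrically as well. ∎

For example, take $m=20$, $c_L(j)=0.101j$, $c_H(j)=0.05j$, $\pi_L=1/4$, and wages in multiples of $0.05$. Separation at any level from $10$ to $19$ is a strict PE. So is pooling at level $0$, which both types prefer. Nevertheless, every interior trajectory converges to separation at level $10$.

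## 5 Beyond Signaling Games

Consider any finite extensive-form game with perfect recall, with any number of players and positive chance probabilities. An assessment is consistent if it is a limit of interior profiles with their Bayes beliefs. Let $g(I,a)$ be the mover's expected payoff from playing $a$ at information set $I$, given the belief $\mu(\cdot|I)$ and continuation play $q$. OMA is defined as before.

Fix a consistent $p^\star$. A *deviation* is a move $(I,a)$ with $q^\star(a|I)=0$. Put
$$\ell(I,a)=\max_{a'}g^\star(I,a')-g^\star(I,a),$$
and let $\Lambda(n)$ be the sum of these losses along the path to node $n$.

**Definition 3.** The assessment $p^\star$ is *sharp* if the following hold:

1. $q^\star$ is pure and every deviation has positive loss;
2. at each $I$, the support of $\mu^\star(\cdot|I)$ is $\arg\min_{n\in I}\Lambda(n)$;
3. at each $I$, the paths to all nodes in this support contain the same deviations.

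In a signaling game this agrees with Definition 1, since deviations by different types are different moves.

**Theorem 6.** *Let $p^\star$ be consistent and $\eta>0$. If $p^\star$ is sharp, then $p_t\to p^\star$ geometrically from every interior assessment sufficiently close to $p^\star$. Otherwise, this happens only from a null set of initializations.*

*Proof.* Suppose $p^\star$ is sharp. For interior $p$, let $e(p)$ be the largest entry of $p$ that vanishes in $p^\star$. Consider two nodes in the support of $\mu^\star(\cdot|I)$. Their deviation probabilities cancel, so their belief ratio is the ratio of their chance probabilities times $1+O(e(p))$. By consistency, $\mu^\star$ has exactly the chance ratio. Hence
$$e(p)\le\|p-p^\star\|=O(e(p)).$$

One step multiplies $q(a|I)$ and $\mu(n|I)$ by factors that tend, as $p\to p^\star$, to
$$e^{-\eta\ell(I,a)}\qquad\text{and}\qquad e^{-\eta(\Lambda(n)-\min_I\Lambda)}.\tag{10}$$
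These limits are less than $1$ for every entry counted in $e$. So $e$ contracts near $p^\star$, which proves the first claim.

For the second claim, we check that the proof of Lemma 2 applies. The field is bounded and analytic in the scores. The logarithmic derivative of $\mu(n|I)$ is the sum of those of the move probabilities leading to $n$, minus its mean under $\mu(\cdot|I)$. So the Jacobian is again a polynomial in the assessment. Its trace is zero, because no path visits $I$ twice and hence $g(I,\cdot)$ does not depend on the scores at $I$. The proof of (6) holds with the product of the normalizers along each path.

Suppose $p_t\to p^\star$ geometrically from a non-null set. The one-step factors converge to (10). An entry of $p^\star$ is therefore positive exactly when its factor in (10) equals $1$. This gives condition 2 and the positivity of the losses of deviations. Lemma 2(b), applied to a score difference, shows that $q^\star$ is pure.

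Write $\alpha_I$ for the action prescribed at $I$. Let $\varphi_n(w)$ be the sum of $w(I,a)-w(I,\alpha_I)$ over the deviations leading to $n$. For $n,n'$ in the support of one belief, the logarithm of their belief ratio is $\varphi_n(w_t)-\varphi_{n'}(w_t)$, plus a constant and a geometrically vanishing term. So this linear function converges geometrically to a value determined by $p^\star$. By Lemma 2(b), it is identically zero. This is condition 3. ∎

## A Relation to the D1 Criterion

Fix a PE with Sender payoffs $u^\star(\theta)$ and an off-path signal $s$. Let $\mathcal R$ be the set of mixed best replies at $s$ to arbitrary beliefs. D1 deletes $\theta$ if some other type gains strictly from $s$ under every reply in $\mathcal R$ under which $\theta$ gains weakly. It requires the belief to avoid deleted types, unless all types are deleted.

**Proposition 2.** *If $u_S(\theta,s,a)=f(s,a)-c(\theta,s)$, then least-loss PE and PE satisfying D1 induce the same outcomes.*

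*Proof.* At each off-path $s$, put $\kappa(\theta)=u^\star(\theta)+c(\theta,s)$ and extend $f$ linearly to mixed replies. Type $\theta$ gains strictly exactly when $f(s,y_s)>\kappa(\theta)$. Whatever the reply, the least-loss types are the minimizers of $\kappa$.

The set $f(s,\mathcal R)$ is a compact interval, since the best-reply correspondence is upper hemicontinuous with nonempty compact convex values. By the equilibrium condition, its left endpoint is at most $\min\kappa$.

Suppose its right endpoint exceeds $\min\kappa$. A reply with value $\min\kappa$ then shows that no minimizer is deleted, while any minimizer deletes all non-minimizers. So the two restrictions coincide at $s$.

Otherwise, no reply in $\mathcal R$ makes $s$ profitable. We can then install a belief satisfying either restriction, together with a best reply to it, without changing the outcome. ∎

By Lemma 1, every limit profile of an interior OMA trajectory in such a game induces a D1 outcome.
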